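# Adaptation Time in Networks with Unknown Interactions

Claude

*Autonomous unpublished manuscript*

## 1 Controlled Markov Chains

Consider $n\ge 2$ components that jointly control a Markov chain. Each sees its own reward and exchanges short messages with its neighbors in a communication graph. The dynamics are unknown, and may couple components that are far apart in this graph. Moallemi and Van Roy [14] showed that such a network can follow the gradient of its average reward, asymptotically, by averaging rewards along the edges. We ask how long any protocol needs to reach an approximately stationary policy.

For rapidly mixing systems with smooth, sparse interactions, we will show that the answer is the time needed to route the Jacobian of the rewards through the graph, as if it were a traffic matrix. At fixed accuracy, this holds on every connected graph, up to polylogarithmic factors in time and a constant factor in accuracy. The protocol that attains it knows the communication graph, but not who influences whom. On a bounded-degree expander it takes time polylogarithmic in $n$, whereas sharing rewards in short messages takes nearly linear time to estimate one gradient. Theorem 7.1 gives the precise statement.

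We use the model of [14], with one parameter per component. At epoch $k$ there is a state $w(k)\in\mathbb W$ and an action vector $a(k)$, both from finite sets. The next state is drawn from a kernel $P(w(k),a(k),\cdot)$. Component $i$ may change its action only when $w(k)\in\mathbb W_i$. Under the parameter $\theta\in[-1,1]^n$, it then draws $a_i(k)$ from $\pi^i_{\theta_i}(\cdot|w(k))$, independently of the other components. Its reward is $r_i(k)=r_i(w(k),a(k))\in[-1,1]$. We call such a system a *plant*. Write $P_\theta$ for the transition matrix of $x(k)=(w(k),a(k))$. The initial condition $x(0)$ is arbitrary.

**Assumption 1.1.** *Each policy is continuously differentiable in its parameter, and $|\partial_{\theta_i}\pi^i_{\theta_i}|\le L\pi^i_{\theta_i}$ for some $L\ge1$.*

**Assumption 1.2.** *There is an integer $h$ such that, for all $\theta,x,x'$, the total variation distance between $P_\theta^h(x,\cdot)$ and $P_\theta^h(x',\cdot)$ is at most $1/2$.*

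Let $\eta_\theta$ be the stationary distribution, let $\lambda_j(\theta)$ be the mean of $r_j$ under it, and let $\lambda=\frac1n\sum_j\lambda_j$. Define the *influence matrix* and its row sums by

$$A_{ij}(\theta)=\frac{\partial\lambda_j}{\partial\theta_i},\qquad g_i(\theta)=\sum_jA_{ij}(\theta)=n\frac{\partial\lambda}{\partial\theta_i}.$$

We write $|A|$ for the entrywise absolute value, and $\|A\|=\frac1n\sum_{i,j}|A_{ij}|$. Progress will be measured by the gap

$$\Gamma(\theta)=\max_{\theta'\in[-1,1]^n}\langle\nabla\lambda(\theta),\theta'-\theta\rangle=\frac1n\sum_i\left(|g_i|-g_i\theta_i\right).$$

The gap vanishes exactly at stationary points. If $\lambda$ is concave, it bounds $\max\lambda-\lambda(\theta)$.

Let $\nabla_i(k)$ be the score $\partial_{\theta_i}\log\pi^i_{\theta_i}(a_i(k)|w(k))$ when $w(k)\in\mathbb W_i$, and zero otherwise. For an integer $m$, set $H=mh$ and $z_i=\sum_{k=1}^H\nabla_i(k)$.

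**Lemma 1.1.** *If $x(0)$ has law $\eta_\theta$, then $\mathrm E[z_i]=0$ and*

$$\left|\mathrm E[z_ir_j(H)]-A_{ij}\right|\le4Lh2^{-m}.$$

*Proof.* Scores have mean zero. The policy gradient formula ([12], or Theorem 2.1 in the appendix of [14]), applied to $r_j$, gives

$$A_{ij}=\sum_{u\ge0}\mathrm E\left[\nabla_i(1)\left(r_j(1+u)-\lambda_j\right)\right].$$

By stationarity, the terms with $u<H$ sum to $\mathrm E[z_ir_j(H)]$. Term $u$ has magnitude at most $2L2^{-\lfloor u/h\rfloor}$, and we sum this bound over $u\ge H$. □

Our estimators divide time into *blocks* of $2H$ epochs, and follow $\pi_\theta$ during the first half of each block. In the *ideal run*, the value of $x$ at the middle of each block is instead drawn afresh from $\eta_\theta$.

**Lemma 1.2.** *A run of $N$ blocks can be coupled to agree with the ideal run with probability at least $1-N2^{-m}$.*

*Proof.* Given everything before a block, the law of $x$ at its middle is within $2^{-m}$ of $\eta_\theta$. Couple one block at a time. □

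## 2 Network Structure

The components are the vertices of a connected undirected graph $G$. The state $w(k)$ determines which edges are *active* at epoch $k$, so communication opportunities may depend on earlier actions.

**Assumption 2.1.** *Under every $\theta$ and from every $x$, each edge is active at least once in the next $h$ epochs with probability at least $1/2$.*

In a *protocol*, the components know $G$, their own indices and policy families, the epoch number, and a shared random string. They also have private randomness. At each epoch, component $i$ receives an observation of $w(k)$ that determines whether it may act, its policy in that state, and its active edges. It acts if permitted, sees $r_i(k)$, and sends $b$ bits along each active edge. Messages arrive at the end of the epoch. Actions and messages may be arbitrary functions of the component's history.

After $K$ epochs, each component outputs a parameter $\hat\theta_i$, or an estimate $\hat g_i$ of $g_i(\theta)$ at a given $\theta$. The *error* of an estimator is

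$$\mathrm E\left[\min\left\{1,\frac1n\sum_i|\hat g_i-g_i|\right\}\right].\tag{2.1}$$

The notation $\tilde O$ hides powers of logarithms of $n$ and of the other parameters.

**Lemma 2.1.** *Let $b=1$, and let the components follow $\pi_\theta$ for $N$ slots, each of $h\lceil8(c+\ln(n^2N/p))\rceil$ epochs. With probability at least $1-p$, every edge can carry $c$ bits each way in every slot.*

*Proof.* In a slot of $h\nu$ epochs, the number of activations of an edge dominates a binomial $(\nu,1/2)$ variable. This is below $\nu/4$ with probability at most $e^{-\nu/8}$. Take a union bound. □

Two properties of a nonnegative $n\times n$ matrix $D$ will govern adaptation.

For an integer $T\ge1$, a *$T$-flow* for $D$ assigns nonnegative weights to paths of $G$ with at most $T$ edges. The paths from $j$ to $i$ have total weight at most $D_{ij}$, and the paths through any edge have total weight at most $T$. A single vertex counts as a path. Define the unrouted mass and the *routing time* by

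$$U_T(D)=\|D\|-\frac1n\max\{\text{total weight of a $T$-flow}\},\qquad\tau_\epsilon(D)=\min\{T:U_T(D)\le\epsilon\}.$$

Define the mass below resolution $\delta$ and the *effective degree* by

$$S_\delta(D)=\frac1n\sum_{i,j}\min\{D_{ij},\delta\},\qquad s_\epsilon(D)=\min\{s\in\{1,2,\ldots\}:S_{\epsilon/s}(D)\le\epsilon\}.$$

Both $\tau_\epsilon$ and $s_\epsilon$ are monotone in $D$. We always have $s_\epsilon\le n$, and routing on a spanning tree gives $\tau_\epsilon\le n$ when $\|D\|\le1$. If $D$ has at most $sn$ nonzero entries, then $s_\epsilon\le s$. Exact sparsity is not needed: if the entries outside some set of $sn$ positions sum to at most $\epsilon n/2$, then $s_\epsilon\le2s$.

Earlier work on scalability takes two main forms. Qu, Lin, Wierman and Li [15], and more recently Zhang, Murthy, Shi and Wierman [19], localize learning on a known interaction graph whose neighborhoods supply each agent's information. Others study the statistical value of local rewards without limiting communication. Bagnell and Ng [3] separate local from global rewards, Le and Ta [9] exploit dependence graphs, and [1, 18] treat centralized bandits with unknown sparse interference. Here the interactions are unknown, they are unrelated to $G$, and every bit must cross the edges of $G$. We know of no earlier characterization of the learning time in this setting.

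Our lower bounds use *binary plants*. In these, every edge is always active, observations are constant, and every component acts at every epoch, with

$$\pi^i_{\theta_i}(a)=\tfrac12\left(1+\theta_ia/2\right),\qquad a\in\{-1,1\}.$$

Thus $L=1$ and $\mathrm E[a_i]=\theta_i/2$. We will also use an elementary testing bound. Let $\zeta$ be a uniform sign, and suppose the laws of some data given $\zeta=\pm1$ are at total variation distance $t$. Every statistic $\phi\in[-1,1]$ of the data then satisfies

$$\mathrm E[\zeta\phi]\le t.\tag{2.2}$$

## 3 Gradient Estimation from Shared Rewards

Say that an estimator *shares rewards* if it has two properties. Actions are drawn from $\pi_\theta$ using private randomness. Messages depend only on rewards, edge activity, earlier messages, and randomness independent of the plant and the action draws. The output $\hat g_i$ may use the entire history of component $i$.

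This class includes the estimator of [14] with $b$-bit messages, and any variant with a different rule for combining rewards. The next result is in the spirit of the global-reward bound of [3].

**Theorem 3.1.** *Let $G$ have average degree $\Delta$. Suppose an estimator shares rewards and has error at most $1/4$ at $\theta=0$ on every binary plant of the form $r_{\psi(i)}=\zeta_ia_i$, where $\psi$ is a permutation and $\zeta\in\{-1,1\}^n$. Then*

$$K\ge\frac{n}{8(1+b\Delta)}.$$

*Proof.* Choose $\psi$ and $\zeta$ uniformly, and fix the randomness used for messages. Here $g_i=\zeta_i/2$. We may project $\hat g_i$ onto $[-1/2,1/2]$, after which the truncation in (2.1) is inactive.

Let $R_j$ be the reward sequence at $j$. The sequences $R_1,\ldots,R_n$ are independent and uniform on $\{-1,1\}^K$, and are independent of $(\psi,\zeta)$. Let $Z_i$ consist of the rewards and messages received by $i$. It is a function of these sequences, with entropy at most $K(1+b\deg i)$ bits.

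Reveal $\psi(i)=j$ to component $i$. Its action sequence is $\zeta_iR_j$, so its information about $\zeta_i$ is

$$\mathrm I(\zeta_i;Z_i,\zeta_iR_j)=\mathrm H(\zeta_iR_j|Z_i)-\mathrm H(R_j|Z_i)\le\mathrm I(R_j;Z_i).$$

Independence gives $\sum_j\mathrm I(R_j;Z_i)\le\mathrm H(Z_i)$. Hence the information, averaged over $i$ and $j$, is at most $\iota=K(1+b\Delta)/n$. By Pinsker's and Jensen's inequalities, the average of the distance $t$ in (2.2) is at most $\sqrt{2\iota}$. Since $|\hat g_i-g_i|=(1-2\zeta_i\hat g_i)/2$, the error is at least $(1-\sqrt{2\iota})/2$. Therefore $\iota\ge1/8$. □

Nearly linear time is also sufficient when the rewards are weakly correlated.

**Theorem 3.2.** *Suppose Assumptions 1.1, 1.2 and 2.1 hold, and $\sum_jr_j$ has variance at most $vn$ under $\eta_\theta$, where $v\ge1$. For $\epsilon\in(0,1)$, an estimator with $b=1$ that shares rewards attains error $\epsilon$ in $\tilde O(vL^2h^3n/\epsilon^2)$ epochs.*

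*Proof.* Follow $\pi_\theta$ for $2N$ blocks. Let $z_i^t$ be the sum of scores over the second half of block $t$, and let $Y^t$ be the total reward at its last epoch. Set

$$\hat g_i=\frac1N\sum_{t=1}^Nz_i^{2t}\left(Y^{2t}-Y^{2t-1}\right),\qquad N=\lceil32vnL^2H^2/\epsilon^2\rceil.$$

In the ideal run, the variance is at most $2vnL^2H^2/N\le(\epsilon/4)^2$, and the bias is at most $4nLh2^{-m}$. A logarithmic $m$ makes the bias and the coupling failure probability sum to at most $\epsilon/4$.

Rounding rewards to multiples of $\epsilon/(8nLH)$ changes $\hat g_i$ by at most $\epsilon/4$. The totals can then be summed up a spanning tree and sent back down, in a pipeline of $O(N+n)$ slots carrying $\tilde O(1)$ bits each. Apply Lemma 2.1 with $p=\epsilon/4$. □

## 4 Local Estimation of Influence

In this section, each component learns who influences its reward without receiving any message. Components perturb their actions simultaneously, as in [16], but each perturbation encodes the name of the component that makes it.

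A *probe* with signs $\sigma\in\{-1,1\}^n$ is a block with one modification. Component $i$ privately picks a uniform epoch $k_i$ in the second half. If it may act at that epoch, it draws its action from

$$\pi^i_{\theta_i}+\frac{\sigma_i}{L}\,\partial_{\theta_i}\pi^i_{\theta_i},$$

which is a probability distribution by Assumption 1.1. The *response* at $j$ is its reward at the last epoch of the block.

In the ideal run, responses to different probes are independent given their signs. Denote the mean response by $F_j(\sigma)\in[-1,1]$, and expand it as

$$F_j(\sigma)=\sum_{I\subseteq\{1,\ldots,n\}}\hat F_j(I)\prod_{i\in I}\sigma_i.$$

**Lemma 4.1.** *We have $\sum_I\hat F_j(I)^2\le1$ and $|LH\hat F_j(\{i\})-A_{ij}|\le4Lh2^{-m}$.*

*Proof.* The first claim follows from Parseval's identity. For the second, number the epochs of the second half $1,\ldots,H$. Given the $k_i$, the likelihood ratio of the trajectory relative to $\pi_\theta$ is $\prod_i(1+\sigma_i\nabla_i(k_i)/L)$. Averaging over the $k_i$,

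$$F_j(\sigma)=\mathrm E\left[r_j(H)\prod_i\left(1+\frac{\sigma_iz_i}{LH}\right)\right].$$

The coefficient of $\sigma_i$ is $\mathrm E[z_ir_j(H)]/(LH)$, and Lemma 1.1 applies. □

We assign names using the powering idea of [2]. Let $\xi$ be a shared uniform element of the field with $2^{d_1}$ elements. The name of component $i$ is

$$\omega_i=(i,\xi^i)\in\mathbb F_2^d,\qquad d=\lceil\log_2(n+1)\rceil+d_1,$$

where $i$ is written in binary and $\xi^i$ in a fixed basis over $\mathbb F_2$. Component $i$ also draws a private uniform sign $\rho_i$.

To *query* a point $y\in\mathbb F_2^d$, the network runs a probe with $\sigma_i=\rho_i(-1)^{\langle\omega_i,y\rangle}$. Write the mean response as

$$\Phi_j(y)=\sum_\omega\hat\Phi_j(\omega)(-1)^{\langle\omega,y\rangle}.$$

**Lemma 4.2.** *For all $i,j$ and $\gamma>0$,*

$$\Pr\left\{|\hat\Phi_j(\omega_i)-\rho_i\hat F_j(\{i\})|>\gamma\right\}\le n2^{-d_1}/\gamma^2.$$

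*Proof.* The difference is the sum of $\hat F_j(I)\prod_{u\in I}\rho_u$ over sets $I\ne\{i\}$ with $\sum_{u\in I}\omega_u=\omega_i$. This equality forces $\xi$ to be a root of $\sum_{u\in I\triangle\{i\}}X^u$, a nonzero polynomial of degree at most $n$. It therefore has probability at most $n2^{-d_1}$. The products of signs are orthonormal, so the difference has second moment at most $n2^{-d_1}\sum_I\hat F_j(I)^2$. Apply Markov's inequality. □

The next lemma is the Goldreich–Levin algorithm [6], in a form that tolerates noise. Its queries do not depend on the function, so one sequence of probes serves all $n$ components.

**Lemma 4.3.** *Let $\Phi:\mathbb F_2^d\to[-1,1]$, and suppose each query at $y$ returns an independent value in $[-1,1]$ with mean $\Phi(y)$. Let $\gamma\in(0,1)$ and let $R$ be odd. From $O(Rd^2/\gamma^2)$ random queries, chosen without reference to $\Phi$ or the responses, one can compute a sparse vector $\tilde\Phi$ such that, for each $\omega$,*

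$$\Pr\{|\tilde\Phi(\omega)-\hat\Phi(\omega)|>\gamma\}\le e^{-R/8}.$$

*The computation takes $\gamma^{-2}\,\mathrm{poly}(R,d,\log(2/\gamma))$ operations.*

*Proof.* Let $l$ be least with $2^l\ge8(d+1)/\gamma^2$. Let $e_0=0$, and let $e_1,\ldots,e_d$ be the unit vectors. In one round, choose a uniform $y_0\in\mathbb F_2^d$ and a uniform $d\times l$ matrix $V$ over $\mathbb F_2$. For $0\le t\le d$ and $u'\in\mathbb F_2^l$, query $y_0+Vu'+e_t$, obtaining $Y_t(u')$. By the fast Walsh–Hadamard transform, compute

$$B_t(u)=2^{-l}\sum_{u'}Y_t(u')(-1)^{\langle u,u'\rangle},\qquad u\in\mathbb F_2^l.$$

For each $u$, form the vector $\omega$ whose bit $t$ is one exactly when $B_t(u)B_0(u)<0$. If $V^\top\omega=u$, assign to $\omega$ the estimate $(-1)^{\langle\omega,y_0\rangle}B_0(u)$. All unassigned estimates are zero.

Now fix any $\omega$, and set $u=V^\top\omega$. Given $V$ and $y_0$, the variable $B_t(u)$ has variance at most $2^{-l}$ and mean

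$$\sum_{\omega':V^\top\omega'=u}\hat\Phi(\omega')(-1)^{\langle\omega',y_0+e_t\rangle}.$$

These terms are orthogonal over $y_0$, and each $\omega'\ne\omega$ is present with probability $2^{-l}$. Hence

$$\mathrm E\left[\left(B_t(u)-\hat\Phi(\omega)(-1)^{\langle\omega,y_0+e_t\rangle}\right)^2\right]\le2^{1-l}.$$

With probability at least $3/4$, all $d+1$ deviations are smaller than $\gamma$. On this event, if $|\hat\Phi(\omega)|\ge\gamma$, then $\omega$ is decoded correctly and its estimate is within $\gamma$. If $|\hat\Phi(\omega)|<\gamma$, both possible values of its estimate are within $\gamma$.

Let $\tilde\Phi$ be the coordinatewise median of $R$ independent rounds, and apply Hoeffding's inequality. Each round has at most $2^l$ nonzero estimates, so the medians can be found by sorting. □

**Theorem 4.1.** *Suppose Assumptions 1.1 and 1.2 hold, and let $\delta,p\in(0,1)$. In $\tilde O(L^2h^3/\delta^2)$ epochs, with no messages, each component $j$ can compute a sparse list of numbers $C_{ij}$ such that, with probability at least $1-p$,*

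$$|\rho_iC_{ij}-A_{ij}|\le\delta\qquad\text{for all }i,j.\tag{4.1}$$

*This uses $\tilde O(1)$ shared random bits. Decoding takes $\tilde O(L^2h^2/\delta^2)$ operations and memory per component.*

*Proof.* Set $\gamma=\delta/(4LH)$ and $d_1=\lceil\log_2(3n^3/(p\gamma^2))\rceil$. Let $R$ be the least odd integer above $8\ln(3n^2/p)$. Run the queries of Lemma 4.3, taking each $V$ and $y_0$ from the shared string. Their number is $N=O(Rd^2L^2H^2/\delta^2)$. This grows polynomially in $m$, so a logarithmic $m$ gives $N2^{-m}\le p/3$ and $4Lh2^{-m}\le\delta/2$.

Component $j$ keeps those entries of $\tilde\Phi_j$ whose indices have the form $(i,\xi^i)$ with $1\le i\le n$. It sets $C_{ij}=LH\tilde\Phi_j(\omega_i)$. The failure events of Lemmas 1.2, 4.2 and 4.3, over all $i,j$, have total probability at most $p$. Outside them, Lemma 4.1 bounds the left side of (4.1) by $2LH\gamma+\delta/2=\delta$. □

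## 5 Credit Routing Protocol

Component $j$ now holds a number that component $i$ needs. No component knows the traffic elsewhere in the network, so routes must be chosen without that knowledge. We use the following result of Ghaffari, Haeupler and Zuzic [5, Theorem 3.1].

**Lemma 5.1.** *There is an integer $\kappa=O(\log^7n)$ with the following property. For every $G$ and $T$, each ordered pair at distance at most $T$ can be assigned a distribution over paths joining it, each with at most $\kappa T$ edges. If a demand matrix can be fully routed by a $T$-flow, routing it according to these distributions loads each edge by at most $\kappa T$.*

Erasing loops makes the paths simple. By Carathéodory's theorem, each distribution can be supported on at most $n^2$ paths without changing its edge loads. A path is then specified by $O(\log n)$ bits. These route tables depend only on $G$ and $T$.

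Fix $T$ and $\epsilon\in(0,1)$, and set

$$\delta=\epsilon/\sqrt T,\qquad q=\epsilon^2,\qquad\Lambda=\lceil\kappa T/q\rceil.$$

Let $\beta$ be the least integer with $\beta!\ge2n\Lambda$. The estimator has four steps.

1. Compute the $C_{ij}$ of Theorem 4.1 with $p=\epsilon/2$, and set $c_{ij}=\max\{|C_{ij}|-\delta,0\}$.
2. Component $j$ creates a Poisson number of packets for $i$, with mean $c_{ij}/q$, independently for each pair. Each packet carries the sign of $C_{ij}$. It is discarded if $i$ is more than $T$ edges away. Otherwise it independently picks a path from the table and a uniform starting slot in $\{1,\ldots,\Lambda\}$.
3. While the components follow $\pi_\theta$, packets advance one edge per slot. If more than $2\beta$ packets are about to cross an edge in the same direction in one slot, the sender discards *all* of them.
4. Component $i$ outputs $\hat g_i$, equal to $\rho_iq$ times the sum of the signs delivered to it.

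Random starting times are due to Leighton, Maggs and Rao [10]. The purpose of the discard rule is to protect routable traffic when the rest exceeds the capacity of the network.

**Lemma 5.2.** *Condition on the $C_{ij}$, and suppose $c_{ij}\le D_{ij}$ for all $i,j$. If every slot can carry $2\beta$ packets each way on every edge, then*

$$\frac qn\,\mathrm E[\text{number of discarded packets}]\le2U_T(D)+q.$$

*Proof.* Let $f_{ij}$ be the weight sent from $j$ to $i$ by a maximum $T$-flow for $D$. By Poisson thinning, label the packets good or bad so that the good ones have mean $\min\{c_{ij},f_{ij}\}/q$. The expected number of bad packets is at most $nU_T(D)/q$. Every packet discarded in step 2 is bad.

Fix a directed edge and a slot. Let $N$ count the good packets scheduled to cross there, ignoring all discards. It is Poisson, with mean at most $\kappa T/(q\Lambda)\le1$ by Lemma 5.1. Consequently

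$$\mathrm E[N\mathbf 1_{\{N>\beta\}}]=\mathrm E[N]\Pr\{N\ge\beta\}\le1/\beta!.$$

If a group is discarded there and $N\le\beta$, most of its packets are bad. In every case, therefore, its size is at most twice its number of bad packets plus $N\mathbf 1_{\{N>\beta\}}$. A bad packet is discarded at most once, and there are at most $2n^2\Lambda$ choices of directed edge and slot. The expected total is at most $2nU_T(D)/q+n$. □

The resulting guarantee requires no assumption on the pattern of interactions.

**Theorem 5.1.** *Under Assumptions 1.1, 1.2 and 2.1, the estimator runs with $b=1$ in $\tilde O(L^2h^3T/\epsilon^2)$ epochs. From any initial condition, its error is at most*

$$2S_{\epsilon/\sqrt T}(|A|)+2U_T(|A|)+\epsilon\left(2+\sqrt{\|A\|}\right).$$

*Proof.* Step 3 uses at most $2\Lambda$ slots, each carrying $O(\beta\log n)$ bits per edge. Apply Lemma 2.1 with $p=\epsilon/2$. Together with Theorem 4.1, this gives the running time. Failure of (4.1) or of a slot adds at most $\epsilon$ to the error. It remains to bound the error with reliable slots, conditional on values of $C$ and $\rho$ that satisfy (4.1).

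By (4.1),

$$0\le|A_{ij}|-c_{ij}\le2\min\{|A_{ij}|,\delta\},$$

and $\rho_iC_{ij}$ has the sign of $A_{ij}$ whenever $c_{ij}>0$. If no packet were discarded, $\hat g_i$ would have mean $\sum_j\operatorname{sgn}(A_{ij})c_{ij}$ and variance $q\sum_jc_{ij}$. Averaged over $i$, the absolute bias would be at most $2S_\delta(|A|)$, and the standard deviation at most $\sqrt{q\|A\|}$.

Each discard changes one estimate by $q$. By Lemma 5.2 with $D=|A|$, discards add at most $2U_T(|A|)+\epsilon$. □

## 6 Lower Bounds

The bounds in this section apply to all protocols. A protocol need not estimate gradients. It may code its messages, and it may signal through the plant by its choice of actions.

### 6.1 Routing Time

We adapt the moving cuts of Haeupler, Wajc and Zuzic [7]. Their bounds concern exact delivery of prescribed messages. Here the components need only be right on average, and the plant offers a second channel. We will choose the plant so that this channel points the wrong way across the cut.

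We need a standard fact about partitions [13, Lemma 3.1]. For every $n$-point metric space and $R>0$, there is a random partition into parts of diameter at most $R$ with the following property. Each point's ball of radius $R/(16\log_2n)$ lies inside its own part with probability at least $1/2$.

**Lemma 6.1.** *Let $\|D\|\le1$, $\alpha\in(0,1)$ and $\nu=\lceil4\ln(1/\alpha)\rceil$. Let $T\ge1$ be an integer with $\nu T<\tau_\alpha(D)$. Then there are a matrix $0\le D'\le D$, edge lengths $\ell_e\ge1$, and vertex sets $I,J$ such that $\mu=\sum_{i\in I,j\in J}D'_{ij}$ satisfies*

$$\mu>\frac{\alpha n}{16},\qquad\sum_e(\ell_e-1)\le8\mu,\qquad\operatorname{dist}_\ell(I,J)>\frac{T}{32\log_2n}.$$

*Proof.* Start with $D'=D$. While $\|D'\|>\alpha$ and some $T$-flow for $D'$ carries at least a quarter of its mass, subtract the routed demands. There are at most $\nu$ subtractions, since $(3/4)^\nu\le\alpha$. The subtracted flows sum to a $\nu T$-flow for $D$, and $U_{\nu T}(D)>\alpha$. So the process stops with mass $Y=n\|D'\|>\alpha n$, and every $T$-flow for $D'$ has weight less than $Y/4$.

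By linear programming duality, there are $x_e,y_{ij}\ge0$ with

$$\sum_{i,j}D'_{ij}y_{ij}+T\sum_ex_e<Y/4,$$

such that every path from $j$ to $i$ with at most $T$ edges has $x$-length at least $1-y_{ij}$. Set $\ell_e=1+2Tx_e$, so that $\sum_e(\ell_e-1)\le Y/2$.

Call a pair far if $y_{ij}\le1/2$. Far pairs carry mass at least $Y/2$. They are at $\ell$-distance at least $T$, because a path joining one has either more than $T$ edges or $x$-length at least $1/2$.

Partition the metric $\operatorname{dist}_\ell$ with $R=T/2$. Include each part in $J$ independently with probability $1/2$. Let $I$ consist of the vertices farther than $T/(32\log_2n)$ from $J$. The ends of a far pair lie in different parts, so the pair belongs to $I\times J$ with probability at least $1/8$. Some outcome therefore has $\mu\ge Y/16$. □

**Theorem 6.1.** *Let $D\ge0$ have all row and column sums at most one, and let $0<\epsilon<1/64$. Suppose a protocol, which may depend on $G$ and $D$, attains $\mathrm E[\Gamma(\hat\theta)]\le\epsilon$ on every binary plant with rewards linear in the actions and $|A|\le D$. Then, for an absolute constant $c_0>0$,*

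$$K+1\ge\frac{c_0\,\tau_{64\epsilon}(D)}{b\log n\,\log(1/\epsilon)}.$$

*Proof.* Set $\alpha=64\epsilon$ and $\tau=\tau_\alpha(D)$, and take $\nu$ as in Lemma 6.1. The claim is immediate if $\tau\le2\nu$. Otherwise, apply that lemma with $T=\lceil\tau/\nu\rceil-1\ge\tau/(2\nu)$.

For independent uniform signs $\zeta_i$, consider the binary plant with a single state and

$$r_j=\sum_{i\in I}\zeta_iD'_{ij}a_i\quad(j\in J),\qquad r_j=0\quad(j\notin J).$$

It has $|r_j|\le1$ and $|A|\le D$. With $\mu_i=\sum_{j\in J}D'_{ij}\le1$, its gap is

$$\Gamma(\theta)=\frac1{2n}\sum_{i\in I}\mu_i(1-\zeta_i\theta_i).\tag{6.1}$$

Let $c=128b$, $\varphi(u)=\operatorname{dist}_\ell(u,J)$, and $O_k=\{u:\varphi(u)>ck\}$. Call a message from $u$ to $u'$ at epoch $k+1$ *crossing* if $u\notin O_k$ and $u'\in O_{k+1}$. Equivalently,

$$\varphi(u)\le ck<\varphi(u')-c.$$

An edge $e$ carries crossing messages in at most one direction, and only if $\ell_e>c$. In that case it carries at most $\ell_e/c\le2(\ell_e-1)/c$ of them. All crossing messages together contain at most $16\mu b/c=\mu/8$ bits.

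Fix all shared and private randomness. Components outside $J$ see zero rewards and constant observations. By induction, the histories through epoch $k$ of the components in $O_k$ are determined by the crossing messages, with no other dependence on $\zeta$. Indeed, $O_{k+1}\subseteq O_k$, and each message entering $O_{k+1}$ at epoch $k+1$ either comes from $O_k$ or is crossing.

Suppose $cK\le T/(32\log_2n)$. Then $I\subseteq O_K$. As $\zeta$ varies, the vector $(\hat\theta_i)_{i\in I}$ takes at most $2^{\mu/8}$ values. The maximal inequality for finitely many sub-Gaussian variables gives

$$\mathrm E\left[\sum_{i\in I}\mu_i\zeta_i\hat\theta_i\right]\le\sqrt{2\ln(2^{\mu/8})\sum_{i\in I}\mu_i^2}\le\frac\mu2.$$

By (6.1), the expected gap is at least $\mu/(4n)>\epsilon$, a contradiction. Hence $K>T/(4096\,b\log_2n)$, which proves the claim. □

### 6.2 Effective Degree

The remaining obstacle is statistical. The transition at $s=\sqrt n$ below is the one known for estimating the sum of a sparse vector [4], and we use a similar mixture argument. The additional step is to remove the effect of adaptively chosen actions.

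**Theorem 6.2.** *Let $1\le s\le n$ be an integer, and let $K\le\frac12\min\{s^2,n\}$. Every controller that sees all rewards and chooses all actions has $\mathrm E[\Gamma(\hat\theta)]>1/100$ on some binary plant with the following properties. Each reward depends on at most $s$ components, $\lambda$ is linear, $\|A\|\le1/8$, Assumption 1.2 holds with $h=2$, and $\sum_jr_j$ has stationary variance at most $20n$ for every $\theta$.*

*Proof.* Draw independent uniform signs $\zeta_i$ and independent Bernoulli variables $X_{ij}$ with mean $p=s/(4n)$. Call $j$ live if $\sum_iX_{ij}\le s$. The state is a vector of signs, and $r_j=w_j$. Given $a(k)$, the coordinates of $w(k+1)$ are independent, with means

$$\mathbf 1_{\{j\text{ live}\}}\frac1{4s}\sum_iX_{ij}\zeta_ia_i(k).$$

Fix $x(0)$ independently of the plant. The chain forgets its initial condition in two epochs, and

$$A_{ij}=\frac{X_{ij}\zeta_i\mathbf 1_{\{j\text{ live}\}}}{8s},\qquad\Gamma(\theta)=\frac1{8sn}\sum_{i,j}X_{ij}\mathbf 1_{\{j\text{ live}\}}(1-\zeta_i\theta_i).\tag{6.2}$$

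Fix $i,j$. Call $j'$ open if $\sum_{i'\ne i}X_{i'j'}\le s-1$. By Markov's inequality, $j$ is open with probability at least $3/4$.

Condition on $X_{ij}=1$ and on all $X_{i'j'},\zeta_{i'}$ with $i'\ne i$, and suppose $j$ is open. Condition also on $X_{ij'}$ for every $j'$ that is not open. Given the actions, the rewards at those components have known laws that do not involve $\zeta_i$.

At an open $j'$, the next reward has mean $y+X_{ij'}\zeta_ia_i/(4s)$, where $y$ is known from the actions and $|y|\le1/4$. Put $u=1/(2s)$, and draw in advance $K$ independent signs $Z_{j'}(k)$ with mean $X_{ij'}\zeta_iu$. We can generate the reward by returning $a_i(k)Z_{j'}(k)$ with probability $1/2$, and a fresh sign of mean $2y$ otherwise. Thus, however the actions are chosen, $\hat\theta_i$ is a randomized function of the sequences $Z_{j'}$.

Let $Q_0$ and $Q_\pm$ be the laws of $K$ independent signs with means $0$ and $\pm u$. Given $\zeta_i=\pm1$, the sequences are independent. The one at $j$ has law $Q_\pm$, and the others have law $P_\pm=(1-p)Q_0+pQ_\pm$. Since $u\le1/2$, $p\le1/4$ and $Ku^2\le1$,

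$$\mathrm{KL}(Q_+\|Q_-)=Ku\ln\frac{1+u}{1-u}\le3Ku^2,$$

$$\mathrm{KL}(P_+\|P_-)\le\sum\frac{(P_+-P_-)^2}{P_-}\le\frac{2p^2}{1-p}\left[(1+u^2)^K-(1-u^2)^K\right]\le8p^2Ku^2.$$

The total divergence is at most $3K/(4s^2)+K/(8n)\le1/2$. By Pinsker's inequality and (2.2), the conditional mean of $\zeta_i\hat\theta_i$ is at most $1/2$. Substituting in (6.2),

$$\mathrm E[\Gamma(\hat\theta)]\ge\frac{n^2p}{8sn}\cdot\frac34\cdot\frac12=\frac3{256}.$$

Finally, let $N_i=\sum_jX_{ij}$. The variance of the total reward is at most $n+\sum_iN_i^2/(16s^2)$, and $\mathrm E[N_i^2]\le s^2$. This bound exceeds $20n$ with probability at most $1/304$. Since $\Gamma\le1/4$, the remaining plants contribute at least $3/256-1/1216>1/100$ to the expected gap. One of them has the required properties. □

## 7 Convergence Analysis

We first convert gradient estimates into policies, and then compare the result with the lower bounds.

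### 7.1 Parameter Updates

**Assumption 7.1.** *There is an $M\ge1$ such that, for all $\theta,\theta'$,*

$$\|A(\theta)\|\le1,\qquad\|\nabla\lambda(\theta)-\nabla\lambda(\theta')\|_1\le M\|\theta-\theta'\|_\infty.$$

The first condition bounds the total influence of an average component. Any other constant bound reduces to it by rescaling the rewards.

Starting from any $\theta^0$, the network estimates the gradient with fresh randomness, and each component sets

$$\theta_i^{t+1}=(1-\alpha)\theta_i^t+\alpha\operatorname{sgn}(\hat g_i),\tag{7.1}$$

where $\operatorname{sgn}(0)=1$. After $N$ iterations, the shared string selects $\hat\theta$ uniformly from $\theta^0,\ldots,\theta^{N-1}$. This is the Frank–Wolfe method, and the next proof follows [8], allowing for estimation error.

**Lemma 7.1.** *Suppose Assumption 7.1 holds and each estimate has error at most $e$, given the past. For $\epsilon\in(0,1)$, take $\alpha=\epsilon/(2M)$ and $N=\lceil4M/\epsilon^2\rceil$. Then $\mathrm E[\Gamma(\hat\theta)]\le2\epsilon+2e$.*

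*Proof.* If $\hat g_i$ has the wrong sign, then $|g_i|\le|\hat g_i-g_i|$. Also, $\frac1n\sum_i|g_i|\le1$. Hence

$$\langle\nabla\lambda(\theta),\operatorname{sgn}(\hat g)-\theta\rangle\ge\Gamma(\theta)-2\min\left\{1,\frac1n\sum_i|\hat g_i-g_i|\right\}.$$

The step (7.1) has maximum norm at most $2\alpha$, so

$$\mathrm E[\lambda(\theta^{t+1})-\lambda(\theta^t)]\ge\alpha\left(\mathrm E[\Gamma(\theta^t)]-2e\right)-2M\alpha^2.$$

Summing over $t$ and using $|\lambda|\le1$ gives $\mathrm E[\Gamma(\hat\theta)]\le2/(\alpha N)+2M\alpha+2e$. □

### 7.2 Adaptation Time

Fix $L,M\ge1$, $h\ge2$ and $b\ge1$. Call a plant *admissible* if it satisfies Assumptions 1.1, 1.2, 2.1 and 7.1. For a nonnegative matrix $D$, let $\mathcal P(D)$ be the class of admissible plants with $|A(\theta)|\le D$ for all $\theta$. The *adaptation time* $K_\epsilon(G,D)$ is the least $K$ for which some protocol attains $\mathrm E[\Gamma(\hat\theta)]\le\epsilon$ throughout $\mathcal P(D)$.

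**Theorem 7.1.** *Let $G$ be any connected graph, and let $0<\epsilon<1/64$.*

1. *For each integer $T\ge1$, there is a protocol with one-bit messages, depending only on $G,T,\epsilon,L,h,M$, that runs for $\tilde O(ML^2h^3T/\epsilon^4)$ epochs. It attains $\mathrm E[\Gamma(\hat\theta)]\le\epsilon$ on every admissible plant for which*
$$T\ge s_{\epsilon/16}(|A(\theta)|)^2+\tau_{\epsilon/16}(|A(\theta)|)\qquad\text{for all }\theta.$$

2. *For every $D\ge0$ with row and column sums at most one,*
$$\frac{c_0\,\tau_{64\epsilon}(D)}{b\log n\,\log(1/\epsilon)}-1\;\le\;K_\epsilon(G,D)\;\le\;\tilde O\!\left(\frac{ML^2h^3}{\epsilon^4}\left(s_{\epsilon/16}(D)^2+\tau_{\epsilon/16}(D)\right)\right).$$

3. *Consider admissible plants whose total reward has stationary variance at most $20n$ for every $\theta$. Sharing rewards attains expected gap $\epsilon$ on all of them in $\tilde O(ML^2h^3n/\epsilon^4)$ epochs. If $\epsilon\le1/100$ and $1\le s\le n$, every protocol needs more than $\frac12\min\{s^2,n\}$ epochs on the subclass in which each reward depends on at most $s$ components.*

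*Proof.* For part 1, use Theorem 5.1 with accuracy $\epsilon'=\epsilon/16$. The condition on $T$ gives $S_{\epsilon'/\sqrt T}\le\epsilon'$ and $U_T\le\epsilon'$ at every iterate. Each estimate therefore has error at most $7\epsilon'$. Lemma 7.1 gives expected gap at most $16\epsilon'$ after $O(M/\epsilon^2)$ iterations.

The upper bound in part 2 follows from part 1 and monotonicity in $D$. The lower bound follows from the proof of Theorem 6.1. The plants constructed there are admissible, since they mix in one epoch and have linear $\lambda$.

For part 3, combine Theorem 3.2 with Lemma 7.1, and apply Theorem 6.2. □

To interpret part 2, fix $\epsilon$, and suppose that $L,h,M,b$ and the effective degree are at most polylogarithmic in $n$. Both bounds are then routing times, up to polylogarithmic factors. Taking the worst case over such matrices $D$ gives the following rates.

- **Bounded-degree expanders.** Routing through a uniform intermediate vertex [17], along the short flows of [11], gives routing time $O(\log n)$. The adaptation time is polylogarithmic in $n$. On the same graphs, Theorem 3.1 shows that sharing rewards requires $\Omega(n/b)$ epochs for a single gradient.
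- **Square grids.** Routing along a row and then a column gives routing time at most $2\sqrt n$. A permutation that shifts every component cyclically by half a side needs $\Omega(\sqrt n)$. The adaptation time is $\tilde\Theta(\sqrt n)$.
- **Two equal expanders joined by one edge.** A matching across the edge has routing time $\Theta(n)$. The adaptation time is $\tilde\Theta(n)$, although the diameter is logarithmic.

Part 3 shows where the idea of averaging rewards is the right one. For weakly correlated rewards with unknown dependence on $s\ge\sqrt n$ components, its dependence on $n$ is optimal up to logarithms, even against a central controller.

We have not shown that the powers of $h$ and $1/\epsilon$ are optimal. The lower bound involving $s$ is a worst case over interaction patterns, whereas the routing bound holds for each $D$ separately. The route tables of Lemma 5.1 may require memory polynomial in $n$. Finally, the guarantee is approximate stationarity, which we have shown to imply approximate global optimality only when $\lambda$ is concave.
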